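# A Square-Root Law for Asynchronous Trace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asynchronous trace estimation approximates the trace of a symmetric $N\times N$ matrix from matrix-vector products that return only a random subset of their entries, a fraction $p$ on average. The existing estimator needs a factor $1/p$ more products than its synchronous counterpart. We show that much of this loss is avoidable when probes may depend on which entries have arrived. For positive semi-definite matrices, relative error $\epsilon$ and fixed failure probability, the optimal number of products in exact arithmetic is

$$\Theta\left(\min\Big\{N,\frac1{\epsilon\sqrt p}\Big\}+\frac{\log(2\min\{N,1/\epsilon\})}{p}\right).$$

This holds when rows are returned independently, and when they form a uniformly random subset of fixed or uniformly random size. The previous bound was $O(1/(p\epsilon^2))$. The key step is to use each row once and then flip the sign of its probe entry. The lower bound holds even if all row subsets are known in advance. For independent rows, we also show that non-adaptive probes are polynomially worse in some parameter ranges.

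## 1 Introduction

Many quantities in scientific computing and data analysis are traces of a symmetric matrix $A\in\mathbb R^{N\times N}$ that is available only through Matrix-Vector products (MVs). The Girard–Hutchinson estimator [8, 10] averages $x^\top Ax$ over random probes $x$. If $A$ is positive semi-definite (PSD), it reaches relative error $\epsilon$ with $O(1/\epsilon^2)$ MVs [2]. Hutch++ reduces this to $O(1/\epsilon)$ [17].

In a distributed system, some workers miss the deadline of each MV. Kalantzis, Ubaru, Wu, Kollias and Horesh [12] modeled such stragglers by letting each MV return a random subset of its entries. If each entry arrives with probability $p$, their estimator uses $O(\log(1/\delta)/(p\epsilon^2))$ MVs for failure probability $\delta$.

This leaves open how much stragglers must cost. An incomplete MV carries a fraction $p$ of the data, so the natural guess is the Hutch++ cost divided by $p$, namely $1/(p\epsilon)$. We show that this guess is wrong. For large $N$ and small $\epsilon$, the optimal slowdown is $1/\sqrt p$.

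**Contributions.** We work in the model of [12], with exact arithmetic, and assume that the estimator sees which entries arrived.

- We introduce a sign-flipping estimator for symmetric matrices. For independent rows or subsets of fixed size, its variance is at most that of $n$ *synchronous* Hutchinson samples, and it stops within $n+p^{-1}\log(N/\eta)$ MVs with probability $1-\eta$. For $n=N$ it is exact (Theorem 1).
- For PSD matrices and fixed $\delta$, we determine the optimal number of MVs up to constants. The result holds for all $N$, $p$ and $\epsilon\le1/2$, under each of the three sampling schemes of [12] (Theorem 2).
- For an arbitrary distribution of the subset size, we determine the same quantity within a factor $O(\log(2/\epsilon))$ (Corollary 1).
- For independent rows, we prove that non-adaptive estimators need $\Omega(\sqrt{\min\{N,1/\epsilon\}}/p)$ MVs. This gives a polynomial adaptivity gap, for example at $p=\epsilon^2$ and $N\ge1/\epsilon$ (Theorem 3).

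**Notation.** We write $[N]=\{1,\dots,N\}$. The matrix $D_{\mathcal S}$ is the coordinate projector onto $\mathcal S\subseteq[N]$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural, and $c,C$ denote positive absolute constants. Throughout, $\epsilon\in(0,\frac12]$, $\delta\in(0,\frac13]$, and

$$L=\log(1/\delta),\qquad \ell=\log(2\min\{N,1/\epsilon\}).$$

## 2 Related work

**Randomized trace estimators.** We borrow from Hutch++ [17] the idea of balancing low-rank deflation against sampling. With complete MVs, its $O(1/\epsilon)$ rate is optimal [15, 17] and is also attained non-adaptively [11, 17]. Wishart matrices were used for MV lower bounds in [4, 15, 16]. Our lower bound uses a rectangular Wishart matrix whose shape depends on $p$.

Probing methods estimate a trace block by block over a partition of the rows, e.g., [18]. The output of our sign-flipping estimator equals a probing estimate over a random partition, and its variance calculation is that of feature hashing [21]. The new ingredient is the cancellation that obtains this value from incomplete MVs.

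**Computation with stragglers.** The model of [12] has since been applied to linear systems [13], power iteration [6] and triangle counting [7]. To our knowledge, [12] gives the best published dimension-free bound for our problem. Coded computation usually adds redundancy to the matrix [14], which an implicit matrix does not allow. Our deflation step instead encodes a batch of input vectors, as in [22].

Feedback is also known to help on broadcast erasure channels [5, 19]. The quantity $\Phi(n)$ below appears there as the optimal time per packet for serving $n$ symmetric users. Those schemes code over long blocks of packets, while ours uses the symmetry of $A$ and one number per row.

## 3 Trace estimates with sign-flipping probes

**Definition 1.** *Let $T\in\{0,\dots,N\}$ be a random variable with $p=\mathbb E[T]/N>0$. Let $\mathcal T$ be a uniformly random subset of $[N]$ of size $T$, and let $\mathcal T_1,\mathcal T_2,\dots$ be independent copies of $\mathcal T$. The $t$-th asynchronous MV takes a probe $x_t\in\mathbb R^N$ and returns $\mathcal T_t$ and $D_{\mathcal T_t}Ax_t$.*

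*An $(\epsilon,\delta)$-estimator chooses each probe using its own randomness and the earlier answers. For every PSD matrix $A$, its output is within $\epsilon\operatorname{Tr}(A)$ of $\operatorname{Tr}(A)$ with probability at least $1-\delta$. We denote by $M^\star$ the smallest fixed budget of MVs for which such an estimator exists.*

The distribution of $T$ enters our bounds through

$$h(m)=\mathbb P[\mathcal T\cap[m]\ne\emptyset],\qquad \Phi(n)=\sum_{m=1}^n\frac1{h(m)}.$$

Note that $h(m)\ge h(1)=p$. We call the distribution *regular* if $h(m)\ge\frac12\min\{1,mp\}$ for all $m\in[N]$. The three schemes of [12] are regular:

1. **Fixed size:** $T=pN$, so $1-h(m)\le(1-p)^m$.
2. **Uniform size:** $T$ is uniform on $[N]$, so $h(m)\ge p>\frac12$.
3. **Independent rows:** each row is returned independently, so $1-h(m)=(1-p)^m$.

Waiting for a specified row takes $1/p$ rounds on average. Waiting for any one of $m$ rows takes only $1/h(m)$. The following estimator makes progress whichever row arrives.

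**Definition 2.** *A sweep with parameter $n\in[N]$ orders the rows uniformly at random and cuts the list into $b=\lceil N/n\rceil$ groups of at most $n$ rows. It draws an independent Rademacher vector $z$, sets $x_1=z$, and marks all rows as unused. In round $t$ it does the following.*

1. *Submit the probe $x_t$.*
2. *From each group, select the first unused row that lies in $\mathcal T_t$, if there is one. Call the selected set $\mathcal U_t$ and mark its rows as used.*
3. *Obtain $x_{t+1}$ from $x_t$ by flipping the signs of the entries in $\mathcal U_t$.*

*The estimate after $M$ rounds is*

$$\Sigma_M=\sum_{t=1}^M\sum_{i\in\mathcal U_t}[x_t]_i\,[Ax_t]_i .$$

For example, let $N=n=3$ and $z=(1,1,1)$, and suppose that the rows are used in the order $2,3,1$. The sweep computes

$$(A_{21}+A_{22}+A_{23})+(A_{31}-A_{32}+A_{33})+(A_{11}-A_{12}-A_{13})=\operatorname{Tr}(A).$$

The same cancellation occurs in any order.

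## 4 Analysis of the sign-flipping estimator

**Lemma 1.** *Let $A$ be symmetric. Let $t_i$ be the round in which row $i$ is used, with $t_i=\infty$ if it is still unused when the sweep is stopped. The estimate equals*

$$\sum_{i:\,t_i<\infty}A_{ii}+\sum_{i<j}w_{ij}z_iz_jA_{ij},\tag{1}$$

*where $w_{ij}=2$ if $t_i=t_j<\infty$, $w_{ij}=1$ if exactly one of $t_i,t_j$ is finite, and $w_{ij}=0$ otherwise. Moreover, $\mathbb P[t_i=t_j<\infty]\le1/n$ for $i\neq j$.*

**Theorem 1.** *Let $A$ be symmetric, and run a sweep until every row is used. The resulting estimate $\Sigma$ is unbiased, and*

$$\operatorname{Var}(\Sigma)\le\frac2n\sum_{i\ne j}A_{ij}^2 .$$

*If $n=N$, then $\Sigma=\operatorname{Tr}(A)$. For fixed size or independent rows, and any $\eta\in(0,1)$, the sweep uses at most $n+p^{-1}\log(N/\eta)$ MVs with probability at least $1-\eta$.*

The variance bound is exactly the variance of Hutchinson's estimator with $n$ complete MVs. Stragglers therefore add a number of rounds that does not depend on the accuracy. Stopping the sweep early removes the dependence on $N$.

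**Lemma 2.** *For any distribution of $T$, let $M\ge2\Phi(n)+2p^{-1}\log(1/\eta)$. Each given group is fully used after $M$ rounds with probability at least $1-\eta$. For symmetric $A$,*

$$\mathbb E\big[(\Sigma_M-\operatorname{Tr}(A))^2\big]\le\frac2n\|A\|_F^2+2\eta\|A\|_*^2 .$$

### 4.1 Sampling complexity

Our main result is the following.

**Theorem 2.** *For every regular distribution,*

$$c\left(\min\Big\{N,\frac{\sqrt L}{\epsilon\sqrt p}\Big\}+\frac{\ell}{p}\right)\le M^\star\le C\left(\min\Big\{N,\frac{\sqrt L}{\epsilon\sqrt p}\Big\}+\frac{L\ell}{p}\right).$$

*The lower bound holds for every distribution of $T$, even if the estimator is told all the subsets $\mathcal T_t$ in advance.*

For fixed $\delta$, the two bounds match for all $N$, $\epsilon$ and $p$. In particular, $M^\star=\Theta(1/(\epsilon\sqrt p))$ when $N\ge1/(\epsilon\sqrt p)$ and $p\ge\epsilon^2\log^2(2/\epsilon)$.

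The square root arises because the two halves of Hutch++ respond differently to stragglers. Deflation to rank $k$ costs about $k/p$ MVs, whereas a sweep costs about $n$. Together they give relative variance of order $1/(nk)$. Minimizing $k/p+n$ subject to $nk=\epsilon^{-2}$ gives $k=\sqrt p/\epsilon$ and $n=1/(\epsilon\sqrt p)$.

Theorem 2 follows from two bounds that do not need regularity.

**Proposition 1.** *For every distribution of $T$, we have $M^\star\le\lceil2\Phi(N)+2L/p\rceil$. Also, for every $n\in[N]$,*

$$M^\star\le C\left(\frac1{np\epsilon^2}+L\,\Phi(n)+\frac{L\log(2/\epsilon)}p\right).$$

**Proposition 2.** *For every distribution of $T$ and every $n\in[N]$, an $(\epsilon,\delta)$-estimator with budget $M$ satisfies*

$$M\ge c\min\Big\{\frac n{h(n)},\frac{L}{np\epsilon^2}\Big\}\qquad\text{and}\qquad M\ge\frac{c\,\ell}p,$$

*even if it is told all the subsets in advance.*

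## 5 Extension to general distributions and non-adaptive probes

**Corollary 1.** *Let $\delta=1/3$ and let the distribution of $T$ be arbitrary. Then*

$$c\Lambda\le M^\star\le C\Lambda\log(2/\epsilon),\qquad\text{where}\quad\Lambda=\max_{n\in[N]}\min\Big\{\frac n{h(n)},\frac1{np\epsilon^2}\Big\}.$$

*Proof.* The lower bound follows from Proposition 2.

The increment $h(m+1)-h(m)$ is the probability that $\mathcal T$ contains one given row and misses $m$ others, so it is non-increasing in $m$. Since $h(0)=0$, the ratio $n/h(n)$ is non-decreasing. Hence $\Phi(n)\le(1+\log n)\,n/h(n)$.

Take the largest $n\in[N]$ with $n/h(n)\le1/(np\epsilon^2)$, noting that $n=1$ qualifies. Then $1/p\le n/h(n)\le\Lambda$ and $n\le\epsilon^{-2}$. If $n=N$, apply the first bound of Proposition 1. Otherwise $\Lambda\ge1/((n+1)p\epsilon^2)$, and we apply the second. □

Some regularity is needed for the square-root law. If an MV returns everything with probability $p$ and nothing otherwise, then $h\equiv p$ and $\Lambda=\Theta(\min\{N,1/\epsilon\}/p)$.

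Our estimator also depends on feedback. Call an estimator *non-adaptive* if it fixes all probes before seeing any entries or subsets, as in [12].

**Theorem 3.** *For independent rows, every non-adaptive $(\epsilon,1/3)$-estimator needs at least $c\sqrt{\min\{N,1/\epsilon\}}\,/\,p$ MVs.*

For $p=\epsilon^2$ and $N\ge1/\epsilon$, the adaptive complexity is $\Theta(\epsilon^{-2}\log(2/\epsilon))$ and the non-adaptive complexity is $\Omega(\epsilon^{-5/2})$. For $p=\epsilon=1/N$, they are $\Theta(N\log N)$ and $\Omega(N^{3/2})$. With complete MVs and fixed $\delta$, adaptivity saves at most a constant factor.

## 6 Conclusion

We determined the complexity of asynchronous PSD trace estimation at fixed failure probability for all regular distributions. For large matrices and high accuracy, the optimal slowdown is $1/\sqrt p$. The saving comes from the symmetry of $A$, which lets rows be used in whatever order they arrive.

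Several questions remain. Our bounds on the logarithmic term differ by a factor $L$, and we do not know whether non-adaptive estimators need $\Omega(1/(p\epsilon))$ MVs for large $N$. The analysis assumes exact arithmetic, and the decoding in the deflation step would need a stability study before practical use. Finally, entries are lost here from the product with $A$ itself. We make no claim about losses inside the evaluation of a matrix function, as studied in [7].

# Supplementary material

## A Theoretical Analysis

### A.1 Proof of Lemma 1

The entry $[x_t]_j$ equals $z_j$ if $t\le t_j$, and $-z_j$ otherwise. A used row $i$ therefore contributes

$$A_{ii}+\sum_{j\ne i:\ t_j\ge t_i}z_iz_jA_{ij}-\sum_{j:\ t_j<t_i}z_iz_jA_{ij}.$$

Since $A_{ij}=A_{ji}$, the two terms of a pair cancel if its rows are used in different rounds, and add if they are used in the same round. If only one of the rows is used, only one term appears. This proves (1).

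The joint distribution of the ordering and the subsets is invariant under relabeling of the rows. All pairs therefore have the same probability of being used in the same round. A row shares its round with at most $b-1=\lfloor(N-1)/n\rfloor$ others, so this probability is at most $(b-1)/(N-1)\le1/n$. □

### A.2 Proof of Theorem 1

The sweep terminates almost surely because $p>0$. The times $t_i$ are independent of $z$, and the products $z_iz_j$ with $i<j$ are centered and orthonormal. By Lemma 1, $\Sigma$ is unbiased and has variance at most $\sum_{i<j}4A_{ij}^2/n$. If $n=N$, there is only one group, so all $w_{ij}$ vanish.

It remains to bound the number of rounds. The case $p=1$ is immediate, so let $q=1-p>0$ and $\psi(m)=q^{-m}-1$. Suppose that a group has $m\ge1$ unused rows. In the next round this number stays at $m$ with probability at most $q^m$, and otherwise drops to $m-1$. The expected next value of $\psi$ is at most

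$$q^m\psi(m)+(1-q^m)\psi(m-1)=q\,\psi(m).$$

By Markov's inequality, a group of initial size $m\le n$ is unfinished after $t$ rounds with probability at most

$$\frac{q^t\psi(m)}{\psi(1)}=q^t\sum_{j=0}^{m-1}q^{-j}\le m\,q^{t-n+1}.$$

Summing over the groups gives $Nq^{t-n+1}$. This is at most $\eta$ for $t=n+\lfloor p^{-1}\log(N/\eta)\rfloor$. □

### A.3 Proof of Lemma 2

The finishing time of a group is a sum of independent geometric variables $\tau_m$ with success probabilities $h(m)\ge p$, where $m$ ranges from $1$ to the size of the group. We have

$$\mathbb E\big[(1-p/2)^{-\tau_m}\big]=\frac{h(m)}{h(m)-p/2}\le e^{p/h(m)}.$$

The group is therefore unfinished after $M$ rounds with probability at most $e^{p\Phi(n)-pM/2}\le\eta$.

In particular, $\mathbb P[t_i=\infty]\le\eta$ and $\mathbb E[w_{ij}^2]\le4/n+2\eta$. By (1), the mean squared error equals

$$\mathbb E\Big[\Big(\sum_{i:\,t_i=\infty}A_{ii}\Big)^2\Big]+\sum_{i<j}\mathbb E[w_{ij}^2]A_{ij}^2\le\eta\Big(\sum_i|A_{ii}|\Big)^2+\Big(\frac2n+\eta\Big)\|A\|_F^2 .$$

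Both $\sum_i|A_{ii}|$ and $\|A\|_F$ are at most $\|A\|_*$. □

### A.4 Proof of Proposition 1

The first bound follows from a sweep with $n=N$. By Lemma 2 with $\eta=\delta$, it finishes within the budget with probability at least $1-\delta$, and it is then exact.

For the second bound we use the following consequence of [9, Theorem 10.7], obtained there with oversampling $k$, $t=e$ and $u=\sqrt{2k}$. Let $F\in\mathbb R^{N\times N}$ be fixed, let $k\ge4$, and let $\Omega\in\mathbb R^{N\times2k}$ be standard Gaussian. If $Q$ is an orthonormal basis of the range of $F\Omega$, then with probability at least $1-7e^{-k}$,

$$\|(I-QQ^\top)F\|_F^2\le C_0\sum_{j>k}\sigma_j(F)^2,\tag{2}$$

where $C_0$ is an absolute constant. If $2k>N$, the left side is zero almost surely.

**Lemma A.1.** *Let $A$ be PSD and let $k\ge\log(21/\delta)$ be an integer. Using $O((k+\log(1/(\epsilon\delta)))/p)$ MVs, one can compute a set $\mathcal S$ and a symmetric matrix $B$ supported on $\mathcal S\times\mathcal S$ with the following properties. The residual $R=D_{\mathcal S}AD_{\mathcal S}-B$ satisfies $\|R\|_*\le\operatorname{Tr}(A)$, and with probability at least $1-2\delta/3$,*

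$$\|R\|_F^2\le\frac{C_0}k\operatorname{Tr}(A)^2\qquad\text{and}\qquad\sum_{i\notin\mathcal S}A_{ii}\le\frac\epsilon2\operatorname{Tr}(A).\tag{3}$$

*Proof.* For $X\in\mathbb R^{N\times2k}$, a *batch* consists of the probes $X(1,t,\dots,t^{2k-1})^\top$ for $t=1,\dots,M_0$, where

$$M_0=\big\lceil\big(4k+8\log(12/(\epsilon\delta))\big)/p\big\rceil .$$

If row $i$ is returned at least $2k$ times, polynomial interpolation recovers row $i$ of $AX$. The number of returns is binomial with mean $pM_0\ge4k$. By the Chernoff bound, it is below $2k$ with probability at most $e^{-pM_0/8}\le\epsilon\delta/12$.

Run a batch on a Gaussian matrix $\Omega$, and let $\mathcal S_1$ be the set of rows returned at least $2k$ times. This set is independent of $\Omega$. Put $F=D_{\mathcal S_1}A$. We know $F\Omega$, so we can compute $Q$, which satisfies $D_{\mathcal S_1}Q=Q$.

Run a second batch on $Q$, padded with zero columns if necessary, and define $\mathcal S_2$ in the same way. Let $\mathcal S=\mathcal S_1\cap\mathcal S_2$, and let $B$ be the symmetric part of the known matrix $D_{\mathcal S}Q\,(D_{\mathcal S}AQ)^\top$. Then $R$ is the symmetric part of

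$$D_{\mathcal S}(I-QQ^\top)FD_{\mathcal S}.$$

Orthogonal projections and symmetrization do not increase the nuclear or Frobenius norm. Hence $\|R\|_*\le\operatorname{Tr}(A)$. The first inequality in (3) follows from (2) and

$$\sum_{j>k}\sigma_j(F)^2\le\sum_{j>k}\lambda_j(A)^2\le\lambda_{k+1}(A)\operatorname{Tr}(A)\le\operatorname{Tr}(A)^2/k .$$

It fails with probability at most $7e^{-k}\le\delta/3$. Finally, $\mathbb P[i\notin\mathcal S]\le\epsilon\delta/6$. By Markov's inequality, the second inequality in (3) fails with probability at most $\delta/3$. □

Apply Lemma A.1 with $k=\lceil\max\{64C_0/(n\epsilon^2),\log(21/\delta)\}\rceil$, and condition on an outcome satisfying (3). One asynchronous MV with $A$ simulates one with $R$. Indeed, $[Rx]_i=[AD_{\mathcal S}x]_i-[Bx]_i$ for $i\in\mathcal S$, and $[Rx]_i=0$ otherwise.

Run $\lceil8\log(3/\delta)\rceil$ independent sweeps on $R$, each with the budget of Lemma 2 for $\eta=\epsilon^2/64$. Each has mean squared error at most

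$$\Big(\frac{2C_0}{nk}+2\eta\Big)\operatorname{Tr}(A)^2\le\frac{\epsilon^2}{16}\operatorname{Tr}(A)^2 .$$

Each is thus within $\frac\epsilon2\operatorname{Tr}(A)$ of $\operatorname{Tr}(R)$ with probability at least $3/4$. By Hoeffding's inequality, their median has this accuracy with probability at least $1-\delta/3$.

Output $\operatorname{Tr}(B)$ plus the median. Since

$$\operatorname{Tr}(A)=\operatorname{Tr}(B)+\operatorname{Tr}(R)+\sum_{i\notin\mathcal S}A_{ii},$$

this is an $(\epsilon,\delta)$-estimator. Adding the costs of the two batches and the sweeps gives the stated bound. □

### A.5 Proof of Proposition 2

We may assume $\delta\le\delta_0$ for a small absolute constant $\delta_0$. Otherwise, the median of a constant number of independent runs reduces the failure probability to $\delta_0$.

The matrices $0$ and $e_1e_1^\top$ give identical answers unless row $1$ is returned, and no output is correct for both. Hence $1-pM\le2\delta$, and every estimator with $\delta\le1/3$ satisfies

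$$pM\ge1/3.\tag{4}$$

**Lemma A.2.** *Fix the subsets $\mathcal T_1,\dots,\mathcal T_M$, integers $n\in[N]$ and $k\ge1$, and a set $\mathcal S\subseteq[n]$. Let $\nu$ be the number of subsets that meet $\mathcal S$, and let $\rho=\sum_t|\mathcal T_t\cap[n]|$. Suppose that*

$$d:=k(|\mathcal S|-\nu)-\rho\ge1 .$$

*Let $A=GG^\top\oplus0$, where $G\in\mathbb R^{n\times k}$ is standard Gaussian. Every estimator has error greater than $\epsilon\operatorname{Tr}(A)$ with probability at least $c_1\exp(-C_1\epsilon^2n^2k^2/d)$, where $c_1,C_1>0$ are absolute constants.*

*Proof.* Fix the randomness of the estimator, and restrict its probes to $[n]$. We simulate it by adaptive scalar linear measurements of $G$, whose rows we denote by $g_i^\top$.

First measure all rows outside $\mathcal S$. In a round that meets $\mathcal S$, measure the $k$ entries of $v=G^\top x_t$, and then measure $g_i^\top v$ for each returned $i\in[n]$. In any other round, the vector $g_i$ of each returned row $i\in[n]$ is already known, so $g_i^\top G^\top x_t$ is a single linear measurement. The total number of measurements is

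$$k(n-|\mathcal S|)+k\nu+\rho=nk-d.$$

By Gram–Schmidt, we may take the measurements to be orthonormal, replacing any redundant one by a new orthogonal direction. By rotation invariance and induction, the unmeasured component of $G$ is conditionally standard Gaussian in $d$ dimensions. Thus

$$\operatorname{Tr}(A)=\|G\|_F^2=X+Y,$$

where the measurements determine $X$ and the output, and $Y\sim\chi^2_d$ is independent of them.

With probability at least $1/2$ we have $X\le2nk$. Condition on such measurements. Suppose that the output is correct both when $Y=y_1\le d$ and when $Y=y_2$. Then

$$X+y_2\le\tfrac{1+\epsilon}{1-\epsilon}(X+y_1)\le(1+4\epsilon)(X+y_1),$$

so $y_2\le d+a$, where $a=12\epsilon nk$. The output is therefore wrong on all of $\{Y\le d\}$ or on all of $\{Y>d+a\}$.

Both $\mathbb P[Y\le d]$ and $\mathbb P[Y>d]$ are positive for each $d$ and tend to $1/2$ as $d\to\infty$. They are thus at least an absolute constant $c_0>0$. Put $\lambda=1+a/d$. The relative entropy of $\mathcal N(0,\lambda I_d)$ with respect to $\mathcal N(0,I_d)$ is

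$$\tfrac d2(\lambda-1-\log\lambda)\le a^2/(4d).$$

Under the first distribution, the squared norm exceeds $d+a$ with probability at least $c_0$. The data-processing inequality gives

$$c_0\log\frac1{\mathbb P[Y>d+a]}\le\frac{a^2}{4d}+\log2 .$$

Both events therefore have at least the probability claimed in the lemma, after adjusting constants. □

**First bound.** Suppose that $M\le n/(16h(n))$, since otherwise there is nothing to prove. Take $\mathcal S=[n]$ and $k=\lceil16pM\rceil$. By (4), $k\le19pM$.

We have $\mathbb E[\nu]=Mh(n)\le n/16$ and $\mathbb E[\rho]=pMn\le nk/16$. With probability at least $1/2$, both $\nu\le n/4$ and $\rho\le nk/4$ hold, and then $d\ge nk/2$. Lemma A.2 gives

$$\delta\ge\tfrac12c_1\exp(-2C_1\epsilon^2nk).$$

For $\delta_0\le(c_1/2)^2$, this implies $2C_1\epsilon^2nk\ge L/2$. Hence $M\ge cL/(np\epsilon^2)$.

**Second bound.** Now take $n=k=\lfloor\min\{N,\epsilon^{-1/2}\}\rfloor$, so that $\ell\le\log2+2\log(n+1)$. If $n<144$, the bound follows from (4). Otherwise, suppose for contradiction that $pM\le\frac1{12}\log n$.

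With probability at least $3/4$ we have $\rho\le\frac13n\log n$. Condition on sizes $s_t=|\mathcal T_t\cap[n]|$ for which this holds. The sets $\mathcal T_t\cap[n]$ are then independent and uniform with these sizes.

Call round $t$ *light* if $s_t\le n/2$, and let $\mathcal S$ consist of the rows of $[n]$ that are returned in no light round. Only the other rounds can meet $\mathcal S$, so $\nu\le2\rho/n\le\frac23\log n$. Each row lies in $\mathcal S$ with probability

$$\pi=\prod_{t\text{ light}}(1-s_t/n)\ge4^{-\rho/n}\ge n^{-1/2}.$$

Two distinct rows both lie in $\mathcal S$ with probability at most $\pi^2$, so $\operatorname{Var}(|\mathcal S|)\le n\pi$. By Chebyshev's inequality, $|\mathcal S|\ge\sqrt n/2$ with probability at least $1-4/\sqrt n\ge2/3$.

With overall probability at least $1/2$, we thus have $d\ge n(\sqrt n/2-\log n)\ge1$. The set $\mathcal S$ depends only on the subsets, which are independent of $G$, so Lemma A.2 applies. Since $\epsilon nk\le1$, it gives $\delta\ge\frac12c_1e^{-C_1}$. This is a contradiction when $\delta_0$ is small enough. □

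### A.6 Proof of Theorem 2

Let $U=\sqrt L/(\epsilon\sqrt p)$, and note that $U\ge1/\epsilon$.

For the lower bound, apply Proposition 2 with $n=\min\{N,\lceil U\rceil\}$. Then $n/h(n)\ge\min\{N,U\}$ and $L/(np\epsilon^2)=U^2/n\ge U/2$. Averaging the two inequalities of that proposition gives the claim.

For the upper bound, regularity gives

$$\Phi(n)\le2n+2(1+\log n)/p .$$

If $N\le\min\{U,\epsilon^{-2}\}$, then $\log N\le2\ell$. The first bound of Proposition 1 is $O(N+L\ell/p)$, as required.

Otherwise $N>1/\epsilon$, so $\ell=\log(2/\epsilon)$. Take $n=\lceil\min\{U/L,\epsilon^{-2}\}\rceil$, which is at most $N$. Then

$$\frac1{np\epsilon^2}\le U+\frac1p,\qquad Ln\le U+L,\qquad\log n\le2\ell .$$

The second bound of Proposition 1 is therefore $O(U+L\ell/p)$. This suffices if $U\le N$. If $U>N$, then $N>\epsilon^{-2}$ and

$$U\le\tfrac12(\epsilon^{-2}+L/p)\le N+L/p,$$

so it suffices in that case too. □

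### A.7 Proof of Theorem 3

For a vector or subspace $V$, we write $V|_{\mathcal K}$ for its coordinate projection to $\mathbb R^{\mathcal K}$. We use two standard facts.

- **Sign patterns** [20], [1, Proposition 5.5]. If $r\ge d\ge1$, then $r$ real polynomials of degree at most two in $d$ variables have at most $(16er/d)^d$ sign patterns, zeros included.
- **Symmetrization and the maximal inequality** [3]. Let $V_1,\dots,V_r$ be independent, and let $f_i(\theta,V_i)\in\{0,1\}$. Suppose that, for every outcome, the vector $(f_i(\theta,V_i))_{i\le r}$ takes at most $\Pi$ values as $\theta$ varies. Then

$$\mathbb E\sup_\theta\frac1r\sum_{i=1}^r\big(f_i(\theta,V_i)-\mathbb E[f_i(\theta,V_i)]\big)\le2\sqrt{\frac{2\log\Pi}r}.\tag{5}$$

**Lemma A.3.** *There is an absolute constant $c_2>0$ with the following property. Let $V_1,\dots,V_n$ be i.i.d. random subspaces of $\mathbb R^n$ taking finitely many values. Suppose that $\mathbb E[\dim V_i]\le m$, where $1/3\le m\le c_2\sqrt n$. With probability at least $1/200$, every matrix $Y$ whose $i$-th row $Y_i$ lies in $V_i$ for all $i$ satisfies*

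$$\|Y+Y^\top-2I\|_F^2>n/200 .$$

*Proof.* Suppose not. Choose $Y$, as a function of the subspaces, to minimize the Frobenius norm of $\Delta=Y+Y^\top-2I$. Put $s=\lceil4m\rceil\le7m$, which is at most $n/2$ for small $c_2$.

Independently of the subspaces, draw a uniform $s$-subset $\mathcal K\subseteq[n]$ and a uniform index $i\in\mathcal K$. Let $\mathcal J=\mathcal K\setminus\{i\}$, and let $W$ be a further independent copy of $V_1$. By our supposition and Markov's inequality, the $i$-th row of $\Delta$ satisfies

$$\mathbb P[\|\Delta_i\|>1/5]\le\tfrac1{200}+\tfrac{25}{200}=0.13.\tag{6}$$

Define $u_i\in\mathbb R^{\mathcal K}$ to have entry $1$ at $i$ and entry $-Y_{ji}$ at each $j\in\mathcal J$. Then $\|u_i-Y_i|_{\mathcal K}\|\le\|\Delta_i\|$. We claim that

$$\mathbb P\big[\operatorname{dist}(u_i,W|_{\mathcal K})\le\tfrac15\big]\ge\mathbb P\big[\operatorname{dist}(u_i,V_i|_{\mathcal K})\le\tfrac15\big]-\tfrac14.\tag{7}$$

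To prove this, condition on $\mathcal J$ and $(V_j)_{j\in\mathcal J}$. The index $i$ is uniform among the remaining $r=n-s+1\ge n/2$ indices, whose subspaces are independent copies of $W$. The vector $u_i$ is an affine function of $\theta=(Y_j)_{j\in\mathcal J}$. This parameter lies in $\prod_{j\in\mathcal J}V_j$, whose dimension $d$ has unconditional mean at most $7m^2$.

Let $f_i(\theta,V)$ indicate that $\operatorname{dist}(u_i(\theta),V|_{\mathcal J\cup\{i\}})\le1/5$. For fixed $V$, this is a polynomial inequality of degree at most two in $\theta$. Thus (5) applies with $\Pi=(16er/d)^d$ when $1\le d\le r$, and with $\Pi=1$ when $d=0$.

Choose an absolute constant $\beta\in(0,1)$ such that the right side of (5) is at most $1/8$ whenever $d\le\beta r$. For small $c_2$,

$$\mathbb P[d>\beta r]\le14c_2^2/\beta\le1/8.$$

The supremum in (5) covers the actual value of $\theta$, which is conditionally independent of $i$ and $W$. Averaging over the conditioning proves (7).

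Let $\mathcal K'$ be the set of indices $j\in\mathcal K$ with

$$\|\Delta_j\|\le\tfrac15\qquad\text{and}\qquad\operatorname{dist}(Y_j|_{\mathcal K},W|_{\mathcal K})\le\tfrac25.$$

By (6), the probability on the right of (7) is at least $0.87$. Using (7), then (6) again and the triangle inequality, we get $\mathbb P[i\in\mathcal K']\ge0.87-0.25-0.13=0.49$. Hence $\mathbb E|\mathcal K'|\ge1.96\,m$.

On the other hand, let $Y'$ and $\Delta'$ be the principal submatrices on $\mathcal K'$. Let $P$ project onto the orthogonal complement of $W|_{\mathcal K'}$. Then

$$\|Y'P\|_F\le\tfrac25\sqrt{|\mathcal K'|},\qquad\|\Delta'\|_F\le\tfrac15\sqrt{|\mathcal K'|}.$$

Since $2P=P(Y'+Y'^\top-\Delta')P$, it follows that

$$|\mathcal K'|-\dim W\le\|P\|_F^2\le|\mathcal K'|/4 .$$

This gives $\mathbb E|\mathcal K'|\le4m/3$, a contradiction. □

We now prove the theorem. Taking medians preserves non-adaptivity, so we may assume that the failure probability is a sufficiently small absolute constant. Let $n=\lfloor\min\{N,1/\epsilon\}\rfloor$, and suppose that $m=pM\le c\sqrt n$ for a small constant $c\le c_2$. By (4), $n\ge1/(9c^2)$.

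Let $H$ be a standard Gaussian vector in the space of symmetric $n\times n$ matrices with the Frobenius inner product, and set

$$A=(3I+H/\sqrt n)\oplus0.$$

With probability tending to one as $n\to\infty$, we have $\|H\|_2\le3\sqrt n$. In that case $A$ is PSD and $\epsilon\operatorname{Tr}(A)\le6$. On inputs that are not PSD, the estimator may behave arbitrarily.

Fix the randomness of the estimator, and hence its probes. Let

$$V_i=\operatorname{span}\{x_t|_{[n]}:\ i\in\mathcal T_t\},\qquad i\in[n].$$

For independent rows, these subspaces are i.i.d. with mean dimension at most $m$. Given the subsets, the answers depend only on the projection of $H$ onto

$$\mathcal L=\{Y+Y^\top:\ Y_i\in V_i\text{ for all }i\}.$$

Conditionally on this projection, $\operatorname{Tr}(A)$ is Gaussian with variance $\operatorname{dist}(I,\mathcal L)^2/n$. By Lemma A.3, this variance exceeds $1/800$ with probability at least $1/200$.

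The error of the estimator therefore exceeds $6$ with probability at least an absolute constant $c_3>0$. If $c$ is small enough, then $n$ is large enough that $\mathbb P[\|H\|_2>3\sqrt n]\le c_3/2$. The estimator then fails on some PSD matrix with probability at least $c_3/2$, contrary to our assumption. Hence $pM>c\sqrt n$. □
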